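\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}

\title{AdaGrad typically beats the H\"older-smooth rate for\\ composite objectives, and its corrections need not}
\author{Claude}
\date{Autonomous unpublished manuscript}

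\begin{document}

\maketitle

\begin{abstract}
\noindent
On convex composite problems with a $\nu$-H\"older-smooth part, AdaGrad can miss the rate $\bigO(n^{-(1+\nu)/2})$, which is restored by accumulating gradient mappings or gradient differences. We ask what remains of this comparison when a linear term is added to each component of the objective. For $\nu<1$, the ranking of the guarantees is reversed. For every problem and almost every perturbation admitting a minimizer, the last iterate of unmodified AdaGrad converges at the faster rate $\bigO(n^{-(1+\nu)/(2(1-\nu))})$, and this exponent is sharp. In contrast, there is a problem on which, for almost every such perturbation and starting point, both corrected methods have exponent exactly $(1+\nu)/2$, with or without averaging. We also show that the linear perturbations of an objective on $\R^d$ for which AdaGrad fails to adapt form a set of Hausdorff dimension at most $d-2/(2+\nu)$, and that this bound is attained.
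\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi2011} divides its stepsize by the square root of the sum of the squared gradients seen so far. Without constraints or regularizers, this rule adjusts to the regularity of a convex objective. It gives the rate $\bigO(1/n)$ for Lipschitz gradients \citep{levy2018}, and $\bigO(n^{-(1+\nu)/2})$ for $\nu$-H\"older gradients \citep{orabona2023}.

\medskip\noindent
The situation is different for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+\varphi(x),
\end{equation}
where $f\in C^{1,\nu}(\R^d)$ is convex, $\nu\in\left]0,1\right]$, and $\varphi\in\Gamma_0(\R^d)$. If $\nabla f$ is nonzero at the solution, the stepsize decays like $n^{-1/2}$ whatever the value of $\nu$. \citet{bojovic2026a} used this to construct problems on which AdaGrad has a rate arbitrarily close to $n^{-1/2}$. They recommend accumulating gradient mappings or successive gradient differences instead. We call these two schemes the \emph{corrections} of AdaGrad.

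\medskip\noindent
Their example starts from a function with a flat minimum and moves a linear term from one component to the other. It is therefore one member of a family that can be attached to any problem \eqref{eq:problem}. For $(a,v)\in\R^d\times\R^d$, set
\begin{equation}\label{eq:family}
f_a:=f+\ip{a}{\cdot},\qquad \varphi_{a,v}:=\varphi-\ip{a+v}{\cdot},\qquad F_v:=f_a+\varphi_{a,v}=F-\ip{v}{\cdot}.
\end{equation}
The \emph{tilt} $v$ changes the objective, while $a$ changes only the splitting. The example has $\varphi=0$ and $(a,v)=(-1,0)$. This note answers the following question: \emph{for how many members of the family does AdaGrad fail, and do the corrections help on the others?}

\medskip\noindent
We split the coordinates into $m$ blocks and write $g_i$ for the $i$-th block of a vector $g$. Given $\eta,\varepsilon>0$ and $x_0\in\dom\varphi$, AdaGrad applied to \eqref{eq:family} sets $g_n:=\nabla f_a(x_n)$ and
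\begin{equation}\label{eq:update}
x_{n+1}=\argmin_{x}\Big\{\ip{g_n}{x}+\varphi_{a,v}(x)+\frac{\norm{x-x_n}_{W_n}^2}{2\eta}\Big\},\qquad
w_{n,i}=\varepsilon+\Big(\sum_{k=0}^n\norm{g_{k,i}}^2\Big)^{1/2},
\end{equation}
where $W_n$ multiplies block $i$ by $w_{n,i}$. The scalar method is the case $m=1$, for which we make no boundedness assumption. For $m>1$, which includes the coordinate-wise method, we assume that $\dom\varphi$ is bounded.

\medskip\noindent
\textbf{Contributions. }Set
\[
\alpha_\nu:=\frac{1+\nu}{2(1-\nu)}\quad\text{for }\nu<1,\qquad \alpha_1:=+\infty.
\]
Considering only tilts for which $F_v$ has a minimizer, we prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=5ex]
\item \emph{AdaGrad is typically faster than the H\"older-smooth rate.} If $\nu<1$, then for every $f$ and $\varphi$ and almost every $(a,v)$, its last iterate has objective gap $\bigO(n^{-\alpha_\nu})$ (Corollary~\ref{cor:typical}). The exponent cannot be improved (Theorem~\ref{thm:reversal}).
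\item \emph{The corrections lose this property.} For every $\nu<1$ there is a one-dimensional problem on which, for almost every tilt and starting point, both corrections have exponent exactly $(1+\nu)/2$. This holds for the last and for the averaged iterate (Theorem~\ref{thm:reversal}). For instance, when $\nu=1/2$, their exponent is $3/4$ and that of AdaGrad's last iterate is $3/2$.
\item \emph{The largest possible set of failures has dimension $d-2/(2+\nu)$.} This is the maximal Hausdorff dimension of the set of tilts for which, for some splitting, the averaged iterate of AdaGrad misses the rate $\bigO(n^{-(1+\nu)/2})$ (Corollary~\ref{cor:typical} and Theorem~\ref{thm:dimension}).
\end{enumerate}

\noindent
\textbf{Related works. }Gradient differences are accumulated by \citet{rodomanov2024} and \citet{bojovic2026b}, and gradient mappings by \citet{ene2021} and \citet{wang2026}. Under boundedness assumptions, the best guarantee for the nonaccelerated versions of these schemes is $n^{-(1+\nu)/2}$, up to logarithms. For the original composite method, the known guarantee is $\bigO(n^{-1/2})$, and \citet{bojovic2026a} show that its exponent is sharp. We know of no earlier result giving AdaGrad a better exponent than its corrections on H\"older-smooth problems.

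Studying typical problems through linear tilts is classical; see \citet{drusvyatskiy2011}, and \citet{cortild2026} for complexity under random perturbations. It is also known that growth conditions speed up methods with decaying stepsizes \citep{johnstone2020}. Two of our tools come from earlier work. Proposition~\ref{prop:growth} is a dual form of the dimension bound of \citet{buczolich2018} for the irregular points of a convex function. Lemma~\ref{lem:last} adapts the obtuse-angle argument that \citet{beretta2026} introduced for the subgradient method. We prove both in the form we need.

\medskip\noindent
\textbf{Notation. }$\Gamma_0(\R^d)$ is the set of proper convex lower semicontinuous functions. We write $f\in C^{1,\nu}(\R^d)$ if, for some $L>0$, $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}^\nu$ for all $x,y$. We set $\norm{x}_W^2=\ip{Wx}{x}$ and denote by $\mathcal H^t$ the $t$-dimensional Hausdorff measure. With $\bar x_n:=\frac1n\sum_{k=1}^nx_k$, the objective gaps and the convergence exponent are
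\[
\Delta_n:=F_v(x_n)-\min F_v,\quad \bar\Delta_n:=F_v(\bar x_n)-\min F_v,\quad
\ord(\Delta):=\sup\{\alpha\mid \Delta_n=\bigO(n^{-\alpha})\}.
\]
Positive constants $C,\kappa$ may change from line to line. They, and the constants implicit in $\bigO$ and $\asymp$, may depend on the instance and on $\eta,\varepsilon,x_0$, but not on the iteration counter.

\section{Typical tilts and a staircase example}\label{sec:tilts}

We first bound the size of the set of tilts that produce a flat minimum.

\begin{proposition}[Growth outside a small set]\label{prop:growth}
Let $F\in\Gamma_0(\R^d)$ and $\alpha>1/2$, and set $p:=4\alpha/(2\alpha-1)$. There is a set $E_\alpha\subset\R^d$ with $\mathcal H^{d-2/(2\alpha+1)}(E_\alpha)=0$ such that, if $v\notin E_\alpha$ and $x_\star\in\argmin F_v$, then for some $\kappa>0$
\begin{equation}\label{eq:growth}
(\forall\,x\in\R^d)\qquad F_v(x)-F_v(x_\star)\ge\kappa\min\{\norm{x-x_\star}^p,\norm{x-x_\star}\}.
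\end{equation}
\end{proposition}

\begin{proof}
Set $s:=(2\alpha-1)/(2\alpha+1)$, so that $p=1+1/s$ and $d-2/(2\alpha+1)=d-1+s$. Let $h$ be the Fenchel conjugate of $F$, and let $U$ be the interior of $\dom h$. By convexity, $\dom h\setminus U$ has dimension at most $d-1$, and the distributional Laplacian of $h$ is a nonnegative Radon measure $\sigma$ on $U$. For any Radon measure, the points $v$ at which
\[
\limsup_{r\downarrow0}\frac{\sigma(B(v,r))}{r^{d-1+s}}=+\infty
\]
form an $\mathcal H^{d-1+s}$-null set \citep[Theorem~2.56]{ambrosio2000}. Let $E_\alpha$ be the union of this set with $\dom h\setminus U$.

Let $v\notin E_\alpha$ and $x_\star\in\argmin F_v=\partial h(v)$. Then $v\in U$. The function $q(u):=h(v+u)-h(v)-\ip{x_\star}{u}$ is convex and nonnegative, with $q(0)=0$. By Green's formula, its mean over the sphere of small radius $r$ is a dimensional constant times
\[
\int_0^r\sigma(B(v,t))\,t^{1-d}\,dt=\bigO(r^{1+s}).
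\]
If $\norm u=r$, then $q(u)$ is at most the mean of $q$ over $B(u,r)$, which is at most $2^d$ times its mean over $B(0,2r)$. Hence there are $C,r_0>0$ such that $q(u)\le C\norm u^{1+s}$ whenever $\norm u\le r_0$. Fenchel's inequality gives
\[
F_v(x)-F_v(x_\star)\ge\ip{u}{x-x_\star}-q(u).
\]
Take $u$ in the direction of $x-x_\star$, with length $\min\{r_0,(\norm{x-x_\star}/(2C))^{1/s}\}$. The right-hand side is then at least $\norm u\norm{x-x_\star}/2$, which proves \eqref{eq:growth}.
\end{proof}

Our examples are built from Cantor functions. Let $s\in\left]0,1\right[$ and $\lambda:=2^{-1/s}<1/2$. Starting from $[0,1]$, repeatedly replace each interval by its left and right subintervals of relative length $\lambda$, called its children. Generation $j$ consists of $2^j$ \emph{basic intervals} of length $\lambda^j$. The limit set $K_s$ is Lebesgue null and has dimension $s$.

The Cantor function $c_s\colon\R\to[0,1]$ is continuous, nondecreasing, locally constant outside $K_s$, and globally $s$-H\"older. It maps the basic intervals of generation $j$ onto the dyadic intervals of length $2^{-j}$. If $z$ is the left endpoint of such a basic interval, then
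\begin{equation}\label{eq:selfsimilar}
(\forall\,t\in[0,1])\qquad c_s(z+\lambda^jt)-c_s(z)=2^{-j}c_s(t)\ge 2^{-j}t^s/2,
\end{equation}
and $c_s$ is constant on $[z-(1-2\lambda)\lambda^j,z]$. The inequality in \eqref{eq:selfsimilar} follows from monotonicity and $c_s(\lambda^i)=2^{-i}$.

For $\nu\in\left]0,1\right[$, the \emph{staircase problem} is
\begin{equation}\label{eq:staircase}
d=1,\qquad f(x):=\int_0^xc_\nu(t)\,dt,\qquad\varphi:=0.
\end{equation}
Here $f\in C^{1,\nu}(\R)$ is convex, $\varphi_{a,v}$ is linear, and $F_v$ has a minimizer exactly when $v\in[0,1]$. The next result says that, for a typical tilt, the derivative is nearly as steep at the minimizer as H\"older continuity allows, and is strongly asymmetric at infinitely many scales.

\begin{proposition}[The staircase at a typical height]\label{prop:staircase}
Let $\nu\in\left]0,1\right[$ and $\lambda=2^{-1/\nu}$. There is $\kappa_0>0$ such that, for almost every $v\in\left]0,1\right[$, the equation $c_\nu(x_\star)=v$ has a unique solution, $x_\star\in K_\nu$, and $G(y):=c_\nu(x_\star+y)-v$ has the following properties.
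\begin{enumerate}[label={\rm(\alph*)},leftmargin=5ex]
\item For every $\tau\in\left]\nu,1\right]$ there is $\kappa>0$ such that $|G(y)|\ge\kappa\min\{1,|y|^\tau\}$ for all $y\in\R$.
\item For every $M\ge1$ there are infinitely many $j\in\N$ such that
\[
(\forall\,t\in[0,M])\qquad |G(-\lambda^jt)|\le2^{-j},\qquad G(\lambda^jt)\ge\kappa_0\,2^{-j}\min\{t,t^\nu\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By the Borel--Cantelli lemma, for almost every $v$ there is $\kappa>0$ such that
\[
(\forall\,j\in\N)\qquad\dist(v,2^{-j}\mathbb Z)\ge\kappa\,2^{-j}(j+1)^{-2}.
\]
Such a $v$ is not dyadic, so it has a unique preimage, which lies in $K_\nu$. Given $y\ne0$, let $j\ge0$ be the least integer with $\lambda^j<|y|$. Then $x_\star+y$ is outside the basic interval of generation $j$ that contains $x_\star$. Thus $|G(y)|\ge\kappa\lambda^{j\nu}(j+1)^{-2}$, and (a) follows.

By (a) with $\tau=1$, there are $\kappa_0\in\left]0,1/4\right]$ and a set $\Omega\subset\left]0,1/4\right[$ of nondyadic numbers, of positive measure, such that
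\[
(\forall\,u\in\Omega)(\forall\,t\in[0,1])\qquad c_\nu(c_\nu^{-1}(u)+t)-u\ge\kappa_0t.
\]
The doubling map is ergodic. Hence, for almost every $v$ and every $l\in\N$, the fractional part of $2^{j-l}v$ lies in $2^{-l}\Omega$ for infinitely many $j\ge l$. Choose $l$ with $(1-2\lambda)\lambda^{-l}\ge M$, and take any such $j$. The basic intervals of generations $j$ and $j-l$ containing $x_\star$ have the same left endpoint $z$, and
\[
v=c_\nu(z)+2^{-j}u,\qquad x_\star=z+\lambda^jc_\nu^{-1}(u),\qquad\text{for some }u\in\Omega.
\]
Since $c_\nu$ is constant on $[z-M\lambda^j,z]$, the first inequality in (b) holds. For $t\le1$, the second follows from \eqref{eq:selfsimilar}, monotonicity and the choice of $\Omega$. For $1\le t\le M$, we apply \eqref{eq:selfsimilar} in generation $j-l$ and obtain
\[
G(\lambda^jt)\ge c_\nu(z+\lambda^jt)-v\ge2^{-j}(t^\nu/2-u)\ge2^{-j}t^\nu/4.\qedhere
\]
\end{proof}

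\section{Analysis of the upper bound}\label{sec:upper}

We begin with a standard proximal inequality, which is valid for any positive weights in \eqref{eq:update}. Set $\gamma_k:=\eta/\min_iw_{k,i}$.

\begin{lemma}[One step]\label{lem:step}
There are numbers $e_k\ge0$ such that, for every $k\in\N$ and $x\in\dom\varphi$,
\begin{equation}\label{eq:step}
F_v(x_{k+1})-F_v(x)\le\frac{\norm{x_k-x}_{W_k}^2-\norm{x_{k+1}-x}_{W_k}^2}{2\eta}+e_k,\qquad
e_k\le\frac\eta2\sum_{i=1}^m\frac{\norm{g_{k+1,i}-g_{k,i}}^2}{w_{k,i}}.
\end{equation}
Moreover, $e_k\le C\gamma_k^{2\alpha_\nu}$ if $\nu<1$, and $e_k=0$ if $\nu=1$ and $\gamma_k\le1/(2L)$.
\end{lemma}

\begin{proof}
The optimality condition in \eqref{eq:update} and the convexity of $f_a$ give
\begin{align*}
\varphi_{a,v}(x_{k+1})-\varphi_{a,v}(x)&\le\ip{\eta^{-1}W_k(x_k-x_{k+1})-g_k}{x_{k+1}-x},\\
f_a(x_{k+1})-f_a(x)&\le\ip{g_{k+1}}{x_{k+1}-x_k}+\ip{g_k}{x_k-x}.
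\end{align*}
Adding them yields the first inequality, with $e_k$ the positive part of
\[
\ip{g_{k+1}-g_k}{x_{k+1}-x_k}-\norm{x_{k+1}-x_k}_{W_k}^2/(2\eta).
\]
The second is Young's inequality. The remaining claims follow from $e_k\le\sup_{t\ge0}\{Lt^{1+\nu}-t^2/(2\gamma_k)\}$.
\end{proof}

The next lemma, which follows the idea of \citet{beretta2026}, lets us bound the last iterate without losing a logarithm.

\begin{lemma}[Last versus best value]\label{lem:last}
Let $z_0,\dots,z_N$ lie in a $d$-dimensional Euclidean space, let $b_0,\dots,b_N\in\R$, and let $e>0$. Suppose that, whenever $0\le j\le t<N$,
\[
\sum_{k=t+1}^N(b_k-b_j-e)\le\norm{z_t-z_j}^2-\norm{z_N-z_j}^2.
\]
Then $b_N\le\min_kb_k+2(d+1)e$.
\end{lemma}

\begin{proof}
Suppose not. For $i=0,\dots,d+1$, let $t_i<N$ be the last index with $b_{t_i}\le\min_kb_k+2ie$, and set $u_i:=z_{t_i}-z_N$. The hypothesis with $j=t=t_i$ gives $\norm{u_i}^2\le(N-t_i)e$. For $l<i$ we have $t_l\le t_i$, and $b_k-b_{t_l}>2e$ for all $k>t_i$. The hypothesis with $j=t_l$ and $t=t_i$ therefore gives
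\[
(N-t_i)e<\norm{u_i-u_l}^2-\norm{u_l}^2=\norm{u_i}^2-2\ip{u_i}{u_l}.
\]
Hence the $d+2$ vectors $u_i$ have pairwise negative inner products, which is impossible in dimension $d$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha>1/2$, $v\notin E_\alpha$ and $x_\star\in\argmin F_v$. For every $a\in\R^d$, $\eta,\varepsilon>0$ and $x_0\in\dom\varphi$, the iterates \eqref{eq:update} satisfy the following.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item $\bar\Delta_n=\bigO\big(n^{-(1+\nu)/2}+n^{-1}\sum_{k=1}^nk^{-\alpha}\big)$.
\item If no block of $g_\star:=\nabla f(x_\star)+a$ vanishes, then $\Delta_n=\bigO(n^{-\min\{\alpha,\alpha_\nu\}})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $r_k:=\norm{x_k-x_\star}$ and $\theta:=2/p=1-1/(2\alpha)$.

\smallskip\noindent
\emph{Step 1: the iterates are bounded.} Only the case $m=1$ needs an argument. The sequence $(e_k)$ is bounded. For $\nu<1$, this holds because $\gamma_k\le\eta/\varepsilon$. For $\nu=1$, either $\gamma_k\to0$ and eventually $e_k=0$, or $\sum_k\norm{g_k}^2<+\infty$ and $e_k\to0$. By \eqref{eq:step},
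\begin{equation}\label{eq:fejer}
r_{k+1}^2\le r_k^2-2\gamma_k(\Delta_{k+1}-e_k).
\end{equation}
So at each step either $r_{k+1}\le r_k$ or $\Delta_{k+1}\le\sup_je_j$. The sublevel sets of $F_v$ are bounded by \eqref{eq:growth}, and the claim follows. Consequently, for any $m$, the sequence $(g_k)$ is bounded, and
\begin{equation}\label{eq:basic}
w_{k,i}\le C\sqrt{k+1},\qquad w_{k+1,i}\le Cw_{k,i},\qquad r_k^2\le C\Delta_k^\theta.
\end{equation}

\noindent
\emph{Step 2: growth of the weights.} Let $S_n:=\sum_{k=0}^n\Delta_k$ and $V_n:=1+\sum_{k=0}^n\norm{g_k-g_\star}^2$. Summing \eqref{eq:step} with $x=x_\star$ gives $S_n\le C+\sum_iB_{n,i}$, where
\[
B_{n,i}:=\frac1{2\eta}\sum_{k=1}^nr_k^2(w_{k,i}-w_{k-1,i})+\frac\eta2\sum_{k=0}^{n-1}\frac{\norm{g_{k+1,i}-g_{k,i}}^2}{w_{k,i}}.
\]
Recall that, for nonnegative numbers $b_k$ and with $0/0=0$,
\begin{equation}\label{eq:sqrt}
\sum_{k=0}^n\frac{b_k}{\sqrt{b_0+\dots+b_k}}\le2\sqrt{b_0+\dots+b_n}.
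\end{equation}
Together with \eqref{eq:basic}, this gives $B_{n,i}\le Cw_{n,i}$, and hence $S_n=\bigO(\sqrt n)$.

The function $D(x):=f_a(x)-f_a(x_\star)-\ip{g_\star}{x-x_\star}$ is nonnegative, and $D(x_k)\le\Delta_k$ because $-g_\star\in\partial\varphi_{a,v}(x_\star)$. H\"older-smoothness gives $0\le D(x_k)-t\norm{g_k-g_\star}+Lt^{1+\nu}$ for all $t\ge0$. Optimizing in $t$, we get $\norm{g_k-g_\star}^2\le C\Delta_k^{2\nu/(1+\nu)}$, and Jensen's inequality yields
\begin{equation}\label{eq:V}
V_n\le1+C(n+1)^{\frac{1-\nu}{1+\nu}}S_n^{\frac{2\nu}{1+\nu}}.
\end{equation}
In particular, $V_n=o(n)$. By the triangle inequality, $\big|w_{n,i}-\varepsilon-\norm{g_{\star,i}}\sqrt{n+1}\big|\le\sqrt{V_n}$. Thus $w_{n,i}\le C\sqrt{V_n}$ if $g_{\star,i}=0$, while
\begin{equation}\label{eq:weights}
g_{\star,i}\ne0\quad\Longrightarrow\quad w_{n,i}\asymp\sqrt{n+1}\quad\text{and}\quad w_{n,i}-w_{n-1,i}\le Cn^{-1/2}.
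\end{equation}

\noindent
\emph{Step 3: the averaged iterate.} If $g_{\star,i}=0$, then $B_{n,i}\le Cw_{n,i}\le C\sqrt{V_n}$. If $g_{\star,i}\ne0$, the second sum in $B_{n,i}$ is at most $C\sum_{k=0}^n\norm{g_k-g_\star}^2/\sqrt{k+1}$. This is at most $C\sqrt{V_n}$, by \eqref{eq:sqrt} and $V_k\le C(k+1)$. Bounding the first sum with \eqref{eq:basic} and \eqref{eq:weights}, we obtain
\[
S_n\le C\sqrt{V_n}+C\sum_{k=1}^n\Delta_k^\theta k^{-1/2}
\le\frac{S_n}2+C\Big(n^{\frac{1-\nu}2}+\sum_{k=1}^nk^{-\alpha}\Big),
\]
where the last step uses \eqref{eq:V} and Young's inequality. Since $\bar\Delta_n\le S_n/n$, (i) follows.

\smallskip\noindent
\emph{Step 4: the last iterate.} Now \eqref{eq:weights} holds for all blocks. Set $\beta:=\min\{\alpha,\alpha_\nu\}$, so that $e_k\le C(k+1)^{-\beta}$ by Lemma~\ref{lem:step}. Let $n\ge2$, $l:=\lfloor n/2\rfloor$ and $R_l:=\sup_{k\ge l}r_k^2$. Take $l\le t<n$ and $x\in\{x_\star,x_l,\dots,x_n\}$. When \eqref{eq:step} is summed from $t$ to $n-1$, the numerators add up to
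\[
\norm{x_t-x}_{W_t}^2-\norm{x_n-x}_{W_n}^2+\sum_{k=t+1}^n\norm{x_k-x}_{W_k-W_{k-1}}^2.
\]
Each term of the last sum is at most $CR_ln^{-1/2}$, and $W_t\preceq W_n$. Hence
\[
\sum_{k=t+1}^n\big(F_v(x_k)-F_v(x)-e\big)\le\frac{\norm{x_t-x}_{W_n}^2-\norm{x_n-x}_{W_n}^2}{2\eta},\qquad e:=C\big(R_ln^{-1/2}+n^{-\beta}\big).
\]
The choice $x=x_\star$, $t=l$ shows that $\min_{l\le k\le n}\Delta_k\le Ce$. Lemma~\ref{lem:last}, applied to $x_l,\dots,x_n$ with the norm $\norm{\cdot}_{W_n}/\sqrt{2\eta}$, then gives $\Delta_n\le Ce$. This bound is nonincreasing in $n$. Therefore $P_n:=\sup_{k\ge n}\Delta_k$ is finite and, by \eqref{eq:basic},
\[
(\forall\,n\ge2)\qquad P_n\le C\big(P_{\lfloor n/2\rfloor}^{\theta}\,n^{-1/2}+n^{-\beta}\big).
\]
Since $\theta<1$, we can choose $\Lambda\ge P_1$ with $C(3^\beta\Lambda^\theta+1)\le\Lambda$. Since $\beta\le\alpha$, we have $\beta\theta+1/2\ge\beta$. Using $\lfloor n/2\rfloor\ge n/3$, we conclude by induction that $P_n\le\Lambda n^{-\beta}$.
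\end{proof}

\begin{corollary}[Typical behavior of AdaGrad]\label{cor:typical}
Consider the tilts $v$ for which $F_v$ has a minimizer.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item Outside a set of tilts of Hausdorff dimension at most $d-2/(2+\nu)$, we have $\bar\Delta_n=\bigO(n^{-(1+\nu)/2})$ for all $a,\eta,\varepsilon,x_0$.
\item For almost every $(a,v)$ and all $\eta,\varepsilon,x_0$, we have $\Delta_n=\bigO(n^{-\alpha_\nu})$ if $\nu<1$, and $\ord(\Delta)=+\infty$ if $\nu=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}(i), the tilts excluded in (i) belong to $E_\alpha$ for every $\alpha>(1+\nu)/2$. Letting $\alpha\downarrow(1+\nu)/2$ gives the bound on the dimension. For (ii), the union of the sets $E_\alpha$ over the integers $\alpha\ge1$ is Lebesgue null. For $v$ outside it, the minimizer is unique, and a block of $\nabla f(x_\star)+a$ vanishes only for a null set of $a$. We conclude by Fubini's theorem and Theorem~\ref{thm:upper}(ii).
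\end{proof}

\section{Analysis of the lower bounds}\label{sec:lower}

We first show that a single problem attains all the dimension bounds of the previous section. The choice $\alpha=(1+\nu)/2$ below shows that Corollary~\ref{cor:typical}(i) is sharp.

\begin{theorem}[Size of the set of slow tilts]\label{thm:dimension}
For every $d\ge1$ there are a convex function $f$ belonging to $C^{1,\nu}(\R^d)$ for all $\nu\in\left]0,1\right]$, a function $\varphi\in\Gamma_0(\R^d)$ with bounded domain, and points $a,x_0$ with the following property. For every choice of blocks, $\eta\in\left]0,1\right]$, $\varepsilon>0$ and $\alpha>1/2$, the set of $v\in\left]0,1\right[^d$ for which neither $\Delta_n$ nor $\bar\Delta_n$ is $\bigO(n^{-\alpha})$ has Hausdorff dimension exactly $d-2/(2\alpha+1)$.
\end{theorem}

\begin{proof}
Let $(s_j)_{j\ge1}$ enumerate the rationals in $\left]0,1\right[$, and let
\[
\psi(t):=t+\sum_{j\ge1}2^{-j}c_{s_j}(t),
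\]
an increasing homeomorphism of $[0,1]$ onto $[0,2]$. Let $\chi$ be its inverse, extended to $\R$ by the constants $0$ and $1$. Then $\chi$ is nondecreasing, bounded and $1$-Lipschitz. Let $f(x)$ be the sum of $\int_0^z\chi$ over the coordinates $z$ of $x$. Its gradient is bounded and Lipschitz, hence $\nu$-H\"older for every $\nu$. Let $\varphi$ be the indicator function of $[0,2]^d$, and take $a=(1,\dots,1)$ and $x_0=(2,\dots,2)$. All coordinates of $\nabla f_a$ are at least $1$, so the upper bound on the dimension follows from Theorem~\ref{thm:upper}(ii) with $\nu=1$.

Let $t$ and $z_n$ be the first coordinates of $v$ and $x_n$, and let $\gamma_n'\le1/\sqrt{n+1}$ be the stepsize of that coordinate. The map $z\mapsto z-\gamma_n'(\chi(z)-t)$ is nondecreasing and fixes $\psi(t)$. Hence the projection has no effect, and $z_n$ decreases within $[\psi(t),2]$. By induction, the same monotonicity gives
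\begin{equation}\label{eq:slow}
(\forall\,y\in\left]t,1\right])\qquad z_n\ge\psi(y)-(y-t)\sum_{k<n}\gamma_k'\ge\psi(y)-2(y-t)\sqrt n.
\end{equation}

Fix $s=s_j<(2\alpha-1)/(2\alpha+1)$, and set $\lambda=2^{-1/s}$ and $b=2^{-j-2}$. Suppose that $t\in K_s$ is not an endpoint of a basic interval. For infinitely many $k$, the point $t$ lies in the left child of a basic interval of length $r=\lambda^k$. If $[y',y]$ is the right child, then
\[
y'-t\ge(1-2\lambda)r,\qquad y-t\le r,\qquad\psi(y)-\psi(y')\ge2br^s.
\]
For $n=\lfloor(br^{s-1}/2)^2\rfloor$, inequality \eqref{eq:slow} gives $z_n\ge\psi(y')+br^s$. The first coordinate of $\bar x_n$ is at least $z_n$. Therefore, for large $k$,
\[
\min\{\Delta_n,\bar\Delta_n\}\ge\int_{\psi(y')}^{z_n}(\chi(z)-t)\,dz\ge b(1-2\lambda)r^{1+s}\ge\kappa\,n^{-\frac{1+s}{2(1-s)}}.
\]
Since $(1+s)/(2(1-s))<\alpha$, neither gap is $\bigO(n^{-\alpha})$. The other coordinates of $v$ are arbitrary, so these tilts form a set of dimension at least $d-1+s$. It remains to let $s\uparrow(2\alpha-1)/(2\alpha+1)$.
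\end{proof}

We now compare the three accumulation rules on the staircase problem \eqref{eq:staircase}. Since $\varphi_{a,v}$ is linear, the gradient mapping at $x$ equals $c_\nu(x)-v$ for every stepsize. In the form given by \citet{bojovic2026a}, the three methods thus read
\begin{equation}\label{eq:three}
x_{n+1}=x_n-\gamma_n\big(c_\nu(x_n)-v\big),\qquad\gamma_n=\frac{\eta}{\varepsilon+\big(\sum_{k=0}^nu_k^2\big)^{1/2}},
\end{equation}
where, with $g_k=c_\nu(x_k)+a$ and $g_{-1}=0$,
\[
u_k=\begin{cases}
g_k&\text{for AdaGrad},\\
g_k-g_{k-1}&\text{for gradient differences},\\
c_\nu(x_k)-v&\text{for gradient mappings}.
\end{cases}
\]
An iterate could land on the minimizer, or so close to it that it stays nearby for a very long time. The next lemma excludes this for almost every starting point.

\begin{lemma}[No landing too close to the minimizer]\label{lem:avoid}
Fix $a,v,\eta,\varepsilon$ and one of the three rules. For almost every $x_0\in\R$, we have $\dist(x_n,K_\nu)\ge\exp(-n^2)$ for all large $n$.
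\end{lemma}

\begin{proof}
Let $J$ be an interval of length $|J|\le1$, and let $t\in\left]0,1\right[$. The part of $K_\nu$ within distance $|J|$ of $J$ is covered by $\bigO(1)$ basic intervals of length comparable to $|J|$, and hence by $\bigO(t^{-\nu})$ basic intervals of length comparable to $t|J|$. Thus, with $C$ depending only on $\nu$,
\begin{equation}\label{eq:porous}
\big|\{x\in J\mid\dist(x,K_\nu\cup\partial J)<t|J|\}\big|\le Ct^{1-\nu}|J|.
\end{equation}

Let $x_0$ range over an open interval $I_0$ of length $1$. We construct countable partitions $\mathcal P_n$ of $I_0$, up to null sets, into open intervals on which $c_\nu(x_0),\dots,c_\nu(x_{n-1})$ are constant. On each such interval $\gamma_0,\dots,\gamma_{n-1}$ are constant too, so $x_0\mapsto x_n$ is a translation. Start with $\mathcal P_0=\{I_0\}$, and let $\mathcal P_{n+1}$ consist of the connected components of the sets $\{x_0\in I\mid x_n\notin K_\nu\}$, $I\in\mathcal P_n$.

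Write $I_n$ for the member of $\mathcal P_n$ containing $x_0$, and set $t_n:=(n+2)^{-2/(1-\nu)}$. Apply \eqref{eq:porous} to the translate of each member of $\mathcal P_n$ and sum. Outside a set of $x_0$ of measure at most $C(n+2)^{-2}$, we get
\[
\dist(x_n,K_\nu)\ge t_n|I_n|\qquad\text{and}\qquad|I_{n+1}|\ge t_n|I_n|.
\]
By the Borel--Cantelli lemma, for almost every $x_0$ both inequalities hold for all large $n$. They imply $\dist(x_n,K_\nu)\ge\exp(-Cn\log n)$ for large $n$.
\end{proof}

\begin{theorem}[AdaGrad outperforms its corrections]\label{thm:reversal}
Let $\nu\in\left]0,1\right[$, $a\in\R$ and $\eta,\varepsilon>0$, and consider the staircase problem \eqref{eq:staircase}. For almost every $(v,x_0)\in\left]0,1\right[\times\R$, the following hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item For AdaGrad, $\ord(\Delta)=\alpha_\nu$ and $\ord(\bar\Delta)\ge\min\{1,\alpha_\nu\}>(1+\nu)/2$.
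\item For gradient differences and for gradient mappings, $\ord(\Delta)=\ord(\bar\Delta)=(1+\nu)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Fubini's theorem, we may assume that $v\notin E_1\cup\{-a\}$ and that the conclusions of Proposition~\ref{prop:staircase} and Lemma~\ref{lem:avoid} hold. Set $y_n:=x_n-x_\star$ and $A_n:=1+\sum_{k=0}^nu_k^2$. Then
\[
y_{n+1}=y_n-\gamma_nG(y_n),\qquad yG(y)\ge0,\qquad|G(y)|\le L|y|^\nu.
\]
The stepsizes are nonincreasing and $\gamma_n\asymp A_n^{-1/2}$. Since $(u_k)$ is bounded, $\gamma_n\ge\kappa/\sqrt{n+1}$.

\smallskip\noindent
\emph{Step 1: an upper bound on the oscillations.} Call $k$ a \emph{crossing} if $y_ky_{k+1}<0$. If $k$ is not a crossing, then $|y_{k+1}|=|y_k|-\gamma_k|G(y_k)|$. If it is, then $|y_k|+|y_{k+1}|\le L\gamma_k|y_k|^\nu$, so both $|y_k|$ and $|y_{k+1}|$ are at most $(L\gamma_k)^{1/(1-\nu)}$. It follows that
\begin{equation}\label{eq:crossing}
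k\text{ is a crossing}\quad\Longrightarrow\quad(\forall\,n\ge k)\quad|y_n|\le(L\gamma_k)^{\frac1{1-\nu}}.
\end{equation}
In particular, $(y_n)$ is bounded. By Proposition~\ref{prop:staircase}(a), for each $\tau\in\left]\nu,1\right]$ there is $\kappa_\tau>0$ such that, whenever $|y|\le\sup_n|y_n|$,
\begin{equation}\label{eq:sandwich}
|G(y)|\ge\kappa_\tau|y|^\tau,\qquad\frac{\kappa_\tau}2|y|^{1+\tau}\le F_v(x_\star+y)-F_v(x_\star)\le L|y|^{1+\nu}.
\end{equation}
If there is no crossing $k$ with $\lfloor n/2\rfloor\le k<n$, then \eqref{eq:sandwich} with $\tau=1$ gives $|y_n|\le C\exp(-\kappa\sqrt n)$. Otherwise \eqref{eq:crossing} applies. In both cases,
\begin{equation}\label{eq:amplitude}
|y_n|\le C\gamma_{\lfloor n/2\rfloor}^{1/(1-\nu)}.
\end{equation}

\noindent
\emph{Step 2: large oscillations recur.} Fix $\tau\in\left]\nu,1\right[$ and set $\delta_n:=(\kappa_\tau\gamma_{2n}/2)^{1/(1-\tau)}$. If $k\in[n,2n]$ and $|y_k|\le\delta_n$, then
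\[
|y_{k+1}|\ge\gamma_k\kappa_\tau|y_k|^\tau-|y_k|\ge\delta_n^{1-\tau}|y_k|^\tau,
\qquad\text{so}\qquad
\log\frac{\delta_n}{|y_{k+1}|}\le\tau\log\frac{\delta_n}{|y_k|}.
\]
By Lemma~\ref{lem:avoid}, the last logarithm is $\bigO(n^2)$. Hence, for large $n$,
\begin{equation}\label{eq:recur}
\text{any $\lceil C\log n\rceil$ consecutive indices in $[n,2n]$ include some $k$ with }|y_k|\ge\delta_n/2.
\end{equation}
Suppose that $\gamma_n=n^{-b+o(1)}$ for some $b>0$. Combining \eqref{eq:sandwich}, \eqref{eq:amplitude} and \eqref{eq:recur}, and letting $\tau\downarrow\nu$, we obtain, for every fixed $\xi\in\left]0,1\right[$,
\begin{equation}\label{eq:exponents}
\ord(\Delta)=b\,\frac{1+\nu}{1-\nu},\qquad
\sum_{n\le k\le n+n^{1-\xi}}|y_k|\ge n^{1-\xi-\frac b{1-\nu}-o(1)}.
\end{equation}
Moreover, $\ord(\bar\Delta)\ge\min\{1,\ord(\Delta)\}$ by convexity.

\smallskip\noindent
\emph{Step 3: the stepsizes.} For AdaGrad, $g_\star=v+a\ne0$, so \eqref{eq:weights} gives $b=1/2$. This proves (i).

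From now on, consider either correction. In both cases $(g_{k+1}-g_k)^2\le2(u_k^2+u_{k+1}^2)$ and $A_{k+1}\le CA_k$. Summing \eqref{eq:fejer}, which holds for any positive stepsizes, and using \eqref{eq:step}, we get
\[
2\sum_{k=0}^{2n-1}\gamma_k\Delta_{k+1}\le y_0^2+\sum_{k=0}^{2n-1}\gamma_k^2(g_{k+1}-g_k)^2\le y_0^2+C\sum_{k=0}^{2n}\frac{u_k^2}{A_k}\le y_0^2+C\log A_{2n}=\bigO(\log n).
\]
By \eqref{eq:sandwich} and \eqref{eq:recur}, the left-hand side is at least
\[
\kappa\,\frac n{\log n}\,\gamma_{2n}\,\delta_n^{1+\tau}\asymp\frac n{\log n}\,\gamma_{2n}^{2/(1-\tau)}.
\]
As $\tau\in\left]\nu,1\right[$ is arbitrary, $\gamma_n\le n^{-(1-\nu)/2+o(1)}$, that is, $A_n\ge n^{1-\nu-o(1)}$. Now \eqref{eq:amplitude} gives $|y_n|\le n^{-1/2+o(1)}$. Since $|u_n|\le|G(y_n)|+|G(y_{n-1})|$ for $n\ge1$, we conclude that
\begin{equation}\label{eq:accumulator}
u_n^2\le n^{-\nu+o(1)},\qquad A_n=n^{1-\nu+o(1)}.
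\end{equation}
Thus $b=(1-\nu)/2$, which gives $\ord(\Delta)=(1+\nu)/2$ and $\ord(\bar\Delta)\ge(1+\nu)/2$.

\smallskip\noindent
\emph{Step 4: averaging does not cancel the oscillations.} Fix $\xi\in\left]0,1\right[$ and write $N':=N+\lfloor N^{1-\xi}\rfloor$. By \eqref{eq:accumulator}, $A_{N'}/A_{N-1}\to1$. So there is $B\ge1$ with $\gamma_{N'}\ge\gamma_{N-1}/B$ for all $N\ge1$. Choose $Q\ge1$ with $\kappa_0Q^\nu\ge3B$, and set $M:=\max\{Q,(LQ)^{1/(1-\nu)}\}$. Take a large $j$ as in Proposition~\ref{prop:staircase}(b), set
\[
\bar\gamma:=Q(2\lambda)^j=Q\lambda^{j(1-\nu)},
\]
and let $N$ be the first index with $\gamma_N\le\bar\gamma$. Then $N\to+\infty$ with $j$. For $k\in[N,N']$ we have $\bar\gamma/B\le\gamma_k\le\bar\gamma$ and $y_k\ne0$, and Proposition~\ref{prop:staircase}(b) gives
\begin{align}
-M\lambda^j\le y_k<0\quad&\Longrightarrow\quad y_{k+1}\le\bar\gamma\,2^{-j}=Q\lambda^j,\label{eq:left}\\
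0<y_k\le Q\lambda^j\quad&\Longrightarrow\quad y_{k+1}\le y_k-\frac{\kappa_0Q^\nu}{B}\,y_k\le-2y_k.\label{eq:right}
\end{align}
In \eqref{eq:right} we used that $\min\{t,t^\nu\}\ge Q^{\nu-1}t$ for $t\in[0,Q]$.

Split $[N,N']$ into maximal runs on which $y_k$ has constant sign. From the second run on, $|y_k|\le(L\bar\gamma)^{1/(1-\nu)}\le M\lambda^j$, by \eqref{eq:crossing}. From the third run on, \eqref{eq:left} and \eqref{eq:right} then show that every positive run consists of a single index $k$, and that $y_{k+1}\le-2y_k$.

Set aside the first two runs, and also the index $N'$ if $y_{N'}>0$. On the remaining interval, the negative terms have total absolute value at least twice that of the positive ones. Therefore $[N,N']$ is partitioned into at most four intervals, on each of which $\sum|y_k|\le3|\sum y_k|$. With $T_n:=\sum_{k=1}^ny_k=n(\bar x_n-x_\star)$, it follows from \eqref{eq:exponents} that
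\[
\max_{N-1\le n\le N'}|T_n|\ge\frac1{24}\sum_{k=N}^{N'}|y_k|\ge N^{\frac12-\xi-o(1)}.
\]
Hence $|\bar x_n-x_\star|\ge n^{-1/2-2\xi}$ for infinitely many $n$. By \eqref{eq:sandwich}, $\ord(\bar\Delta)\le(1+\tau)(1/2+2\xi)$. Letting $\tau\downarrow\nu$ and $\xi\downarrow0$ completes the proof.
\end{proof}

\begin{remark}[Variants of the corrections]
The proof of Theorem~\ref{thm:reversal}(ii) uses three properties of the stepsize $\gamma_n$: it is nonincreasing, it depends on the trajectory only through $c_\nu(x_0),\dots,c_\nu(x_n)$, and it is comparable to $A_n^{-1/2}$. The result therefore also holds if $\varepsilon$ is placed under the square root, or if the accumulation is delayed by one step as in \citet{wang2026}.
\end{remark}

\begin{remark}[The nonvanishing gradient is needed]
On the staircase problem with $a=-v$, we have $g_\star=0$, and AdaGrad coincides with the gradient-mapping rule. So Theorem~\ref{thm:upper}(ii) fails without its hypothesis on $g_\star$, and the exponent $(1+\nu)/2$ in Corollary~\ref{cor:typical}(i) cannot be raised.
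\end{remark}

\section{Discussion: should the accumulation be corrected?}\label{sec:discussion}

The results can be read through the two errors of a proximal gradient method with stepsize $\gamma$. Oscillation around the solution costs about $\gamma^{(1+\nu)/(1-\nu)}$. Slow progress through a flat region costs up to $1/(n\gamma)$. The two balance at $\gamma\asymp n^{-(1-\nu)/2}$, which gives the rate $n^{-(1+\nu)/2}$. By Proposition~\ref{prop:growth}, however, only a thin set of tilts has a flat minimum. For the others, oscillation is the dominant error, and it is better to take smaller steps.

\medskip\noindent
AdaGrad takes such steps because it keeps accumulating the nonzero vector $g_\star$. The mechanism behind the failure found by \citet{bojovic2026a} is thus also the source of the exponent $\alpha_\nu$. The corrections remove $g_\star$ from the accumulator. On the staircase problem, they settle at the stepsize $n^{-(1-\nu)/2+o(1)}$, although there is no flat minimum to guard against.

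\medskip\noindent
This comparison has limits. Our rates are deterministic and asymptotic, with constants that depend on the dimension and on the tilt, so they do not conflict with worst-case complexity bounds. The corrections keep the better worst-case guarantee. We also do not claim that AdaGrad is faster on every typical instance. The reversal concerns the best exponent that can be guaranteed for all problems with a given $\nu<1$ and almost all perturbations, and the example that establishes it has a singular second derivative.

\section{Conclusion}

For composite objectives, AdaGrad fails to adapt to H\"older-smoothness only on a set of tilts of codimension at least $2/(2+\nu)$, and this bound is sharp. Under almost every linear perturbation of the two components, and for $\nu<1$, its last iterate improves the standard exponent by the factor $1/(1-\nu)$. Accumulating gradient mappings or gradient differences repairs the worst case, but can forfeit this entire improvement, whether or not the iterates are averaged.

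\end{document}
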